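# A SHORT PROOF OF BERNSTEIN'S INEQUALITY FOR GENERAL MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the two Bernstein inequalities of Jiang, Sun and Fan for Markov chains on an arbitrary state space, without reversibility. The tools are the Cauchy–Schwarz inequality and the exponential series. The optimal variance proxy is retained, and the constant 5 in the original statements becomes 1.

*MSC 2020 subject classifications:* Primary 60J05; secondary 60E15.

*Keywords and phrases:* Bernstein's inequality, Markov chain, spectral gap, Cauchy–Schwarz inequality.

## 1. Introduction

Tail bounds for a sum of random variables are usually read off from its moment generating function (Boucheron et al., 2013). If $Z_1,\dots,Z_n$ are independent and centered, with $|Z_i|\le c$ and average variance $\sigma^2$, then

$$\mathbb E\left[e^{t\sum_{i=1}^n Z_i}\right]\le \exp\left(\frac{n\sigma^2}{c^2}(e^{tc}-1-tc)\right),\qquad t\ge0. \tag{1.1}$$

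This estimate (Bennett, 1962) yields Bernstein's inequality. Its exponent behaves like $nVt^2/2$ near $t=0$, with *variance proxy* $V=\sigma^2$. To prove it, one bounds $e^{ty}$ by a quadratic polynomial in $y$, integrates, and multiplies over $i$. Our aim is a proof of nearly the same size when $Z_i=f_i(X_i)$ for a Markov chain $\{X_i\}_{i\ge1}$ with a spectral gap.

Lezaud (1998) and Paulin (2015) obtained variance-sensitive bounds for Markov chains from Kato's perturbation series. Sharp Hoeffding bounds were developed by León and Perron (2004), Miasojedow (2014) and Fan et al. (2021). They rest on a comparison with the León–Perron chain, which at each step either holds or is resampled from the invariant distribution. Jiang et al. (2018) combined the two methods to prove Bernstein inequalities with optimal variance proxy. Their proof reduces the problem to the norm of a tilted León–Perron operator, discretizes the function, passes to a finite matrix by a large deviation limit, and bounds every coefficient of Kato's series.

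Several later works simplify arguments of this kind. Neeman et al. (2024) proved a matrix Bernstein inequality under the hypothesis of Theorem 1.1 below, keeping the reduction to tilted operators but replacing Kato's series by linear algebra.¹ Huang and Li (2024) and Zhu (2026) work under a weaker gap condition and do not reach the optimal variance proxy. Closest to our method is the short proof of Hoeffding's inequality by Kachaiev (2026). It bounds the norm of the tilted operator by a weighted Cauchy–Schwarz inequality and then verifies a scalar resolvent condition.

We write $\pi(f)=\int f\,d\pi$. For $c>0$ and $\lambda\in[0,1)$, put

$$g_\lambda(t)=\frac{e^{tc}-1-tc}{c^2}+\frac{\lambda t^2}{1-\lambda-ct}. \tag{1.2}$$

When $\lambda>0$, we call $t$ *admissible* if $0\le t<(1-\lambda)/c$. When $\lambda=0$, the second fraction is omitted and every $t\ge0$ is admissible. The first result allows the function to change with time.

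**THEOREM 1.1.** *Suppose that the Markov chain $\{X_i\}_{i\ge1}$ starts from its invariant distribution $\pi$ and has $\mathcal L_2$-spectral gap $1-\lambda>0$ (Definition 2.1). Given $f_1,\dots,f_n:\mathcal X\to[-c,c]$ with $\pi(f_i)=0$, put $\sigma^2=n^{-1}\sum_{i=1}^n\pi(f_i^2)$. For all admissible $t$,*

$$\mathbb E\left[e^{t\sum_{i=1}^n f_i(X_i)}\right]\le e^{n\sigma^2g_\lambda(t)}, \tag{1.3}$$

*and for all $\epsilon>0$,*

$$\mathbb P\left(\frac1n\sum_{i=1}^n f_i(X_i)>\epsilon\right)\le\exp\left(-\frac{n\epsilon^2}{2(A_1\sigma^2+A_2c\epsilon)}\right), \tag{1.4}$$

*with*

$$A_1=\frac{1+\lambda}{1-\lambda},\qquad A_2=\frac13\,\mathbb I(\lambda=0)+\frac1{1-\lambda}\,\mathbb I(\lambda>0).$$

For a single function, a one-sided gap is enough.

**THEOREM 1.2.** *Suppose that the Markov chain $\{X_i\}_{i\ge1}$ starts from its invariant distribution $\pi$ and has right $\mathcal L_2$-spectral gap $1-\lambda_+>0$ (Definition 2.2). Given $f:\mathcal X\to[-c,c]$ with $\pi(f)=0$, put $\sigma^2=\pi(f^2)$ and $\lambda=\max\{\lambda_+,0\}$. Then both conclusions of Theorem 1.1 hold for $f_1=\dots=f_n=f$.*

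These statements contain Theorems 1.1 and 1.2 of Jiang et al. (2018). There the range is $0\le t<(1-\lambda)/(5c)$, the last denominator in (1.2) is $1-\lambda-5ct$, and $A_2=5/(1-\lambda)$ for $\lambda>0$. Our contribution is the proof, which is simpler in three respects.

First, no tilted operator has to be analyzed. One application of Cauchy–Schwarz bounds the growth in a single step by the integral of an explicit function, which is then bounded by a quadratic exactly as for (1.1). In Kachaiev's argument the unknown bound occurs inside the Cauchy–Schwarz weight, so a candidate must be checked against an implicit condition. Our weight does not involve the unknown.

Second, the passage from one step to $n$ steps in Theorem 1.1 is the monotonicity of one quantity, $\pi(u)^2+\lambda\operatorname{Var}_\pi(u)$. The idea of following the mean and the fluctuation along the chain goes back to Healy (2008); see also Chung et al. (2012) and Garg et al. (2018). Those arguments follow the two parts separately, through four estimates and a coupled recursion.

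Third, Theorem 1.2 costs only one more application of Cauchy–Schwarz. The original proof relies on a lemma of Fan et al. (2021) derived from Berger's power inequality for the numerical radius. Huang and Li (2024, Appendix B) pointed out a possible gap there, since that inequality concerns complex Hilbert spaces and is applied in a real one. We use only nonnegative functions, so the issue does not arise. Our argument is a real counterpart of Pearcy's (1966) proof of the power inequality, with a cyclic shift in place of the roots of unity. The role of positivity is familiar from the numerical radius of nonnegative matrices (Goldberg et al., 1975).

**TABLE 1.** *Ingredients of three proofs*

| reference | result | one step | from one step to $n$ steps |
|---|---|---|---|
| Jiang et al. (2018) | Bernstein, both gaps | discretization, large deviation limit, Kato's series | products of operator norms; power inequality |
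| Kachaiev (2026) | Hoeffding, $\mathcal L_2$-gap | Cauchy–Schwarz, resolvent condition, convexity | operator factorization, products of operator norms |
| this paper | Bernstein, both gaps | Cauchy–Schwarz, exponential series | Cauchy–Schwarz |

Section 2 fixes notation and restates the two gap conditions through a quadratic form. Section 3 proves the theorems.

¹ The account of Neeman et al. (2024) is from memory, as we were unable to consult that paper. As we recall it, their bound involves the function $\lambda(e^s-1)^2/(1-\lambda e^s)$ that appears in (3.2), and an equivalent expression occurs in Rao and Regev (2017) for indicator functions on expanders. We therefore claim no priority for this function or for the smaller constant in Theorem 1.1.

## 2. Preliminaries

The state space $(\mathcal X,\mathcal B)$ is any measurable space. The chain has transition kernel $P$ and invariant distribution $\pi$. All functions are real-valued and measurable.

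### 2.1. Hilbert space and spectral gaps

Equip $\mathcal L_2=\mathcal L_2(\pi)$ with the inner product $\langle u,v\rangle_\pi=\pi(uv)$ and norm $\|\cdot\|_\pi$, and let $\mathcal L_2^0$ be the subspace of functions with mean zero. Write $\bar u=u-\pi(u)$ and $\operatorname{Var}_\pi(u)=\|\bar u\|_\pi^2$. The kernel acts on $\mathcal L_2$ by $Pu(x)=\int u(y)P(x,dy)$. Since $P1=1$ and $\pi(Pv)=\pi(v)$,

$$\langle u,Pv\rangle_\pi=\pi(u)\pi(v)+\langle\bar u,P\bar v\rangle_\pi. \tag{2.1}$$

**DEFINITION 2.1** ($\mathcal L_2$-spectral gap). *This is the number $1-\lambda$, where*

$$\lambda=\sup\{\|Ph\|_\pi:\ h\in\mathcal L_2^0,\ \|h\|_\pi=1\}.$$

**DEFINITION 2.2** (Right $\mathcal L_2$-spectral gap). *This is the number $1-\lambda_+$, where*

$$\lambda_+=\sup\{\langle h,Ph\rangle_\pi:\ h\in\mathcal L_2^0,\ \|h\|_\pi=1\}.$$

The self-adjoint operator $(P+P^*)/2$ has the same quadratic form as $P$, so $\lambda_+$ is the top of its spectrum on $\mathcal L_2^0$. Both definitions thus agree with those of Jiang et al. (2018).

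### 2.2. The León–Perron quadratic form

For $\lambda\in[0,1)$, define

$$Q_\lambda(u)=\pi(u)^2+\lambda\operatorname{Var}_\pi(u).$$

This is the quadratic form of the León–Perron operator $u\mapsto\lambda u+(1-\lambda)\pi(u)$. We need only the following part of the known comparison between that operator and $P$ (León and Perron, 2004; Miasojedow, 2014; Fan et al., 2021).

**LEMMA 2.1.** *Let $u,v\in\mathcal L_2$.*

(i) *With $\lambda$ as in Theorem 1.1, $\ 2\langle u,Pv\rangle_\pi\le Q_\lambda(u)+Q_\lambda(v)$.*

(ii) *With $\lambda$ as in Theorem 1.2, $\ \langle u,Pu\rangle_\pi\le Q_\lambda(u)$.*

**PROOF OF LEMMA 2.1.** In case (i), the right side of (2.1) is at most $\pi(u)\pi(v)+\lambda\|\bar u\|_\pi\|\bar v\|_\pi$. Apply $2ab\le a^2+b^2$ to each product. In case (ii), take $v=u$ in (2.1) and use $\langle\bar u,P\bar u\rangle_\pi\le\lambda\|\bar u\|_\pi^2$. $\square$

## 3. Proof of Theorems 1.1 and 1.2

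Both theorems come from one inequality for $Q_\lambda$, in which the kernel plays no part.

### 3.1. Bounding $Q_\lambda$

The next lemma is the quadratic-form version of Lemma 3.1 in Jiang et al. (2018). Its proof uses a scalar estimate, Lemma 3.2, which is proved directly afterwards.

**LEMMA 3.1.** *Let $\lambda\in[0,1)$, let $t$ be admissible, and let $f:\mathcal X\to[-c,c]$ satisfy $\pi(f)=0$. Put $w=\exp\big(tf-\pi(f^2)g_\lambda(t)\big)$. Then*

$$Q_\lambda(u)\le\pi(u^2/w)\qquad\text{for all }u\in\mathcal L_2.$$

**PROOF OF LEMMA 3.1.** Put $\rho=\exp(\pi(f^2)g_\lambda(t))\ge1$ and $k=e^{-tf}-\lambda$. Admissibility gives $k\ge e^{-tc}-\lambda>0$. Taking $y=f(x)$ in Lemma 3.2 and integrating, we get

$$\lambda+(1-\lambda)^2\pi(1/k)\le1+\pi(f^2)g_\lambda(t)\le\rho.$$

In $\mathbb R\oplus\mathcal L_2$, the vectors $\big(\sqrt\lambda,\,(1-\lambda)/\sqrt k\big)$ and $\big(\sqrt\lambda\,\pi(u),\,\sqrt k\,u\big)$ have inner product $\pi(u)$, and we have just shown that the first has squared norm at most $\rho$. By Cauchy–Schwarz,

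$$\pi(u)^2\le\rho\left[\lambda\pi(u)^2+\pi(ku^2)\right]=\pi(u^2/w)-\rho\lambda\operatorname{Var}_\pi(u).$$

Since $\rho\ge1$, the lemma follows. $\square$

**LEMMA 3.2.** *If $\lambda\in[0,1)$, $t$ is admissible and $|y|\le c$, then*

$$\lambda+\frac{(1-\lambda)^2}{e^{-ty}-\lambda}\le1+ty+y^2g_\lambda(t). \tag{3.1}$$

**PROOF OF LEMMA 3.2.** The left side of (3.1) equals

$$\frac{\lambda+(1-2\lambda)e^{ty}}{1-\lambda e^{ty}}=e^{ty}+\frac{\lambda(e^{ty}-1)^2}{1-\lambda e^{ty}}. \tag{3.2}$$

The exponential series gives $e^{ty}\le1+ty+y^2(e^{tc}-1-tc)/c^2$, which settles the case $\lambda=0$. For $\lambda>0$, put $b=1-tc/2>0$. The same series and $j!\ge2^{j-1}$ give $|e^{ty}-1|\le t|y|/b$. Since $1-tc\le b^2\le e^{-tc}$,

$$\frac{\lambda(e^{ty}-1)^2}{1-\lambda e^{ty}}\le\frac{\lambda t^2y^2}{b^2-\lambda b^2e^{ty}}\le\frac{\lambda t^2y^2}{1-tc-\lambda}.$$

Adding the two bounds proves (3.1). $\square$

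### 3.2. Proofs of Theorems 1.1 and 1.2

**PROOF OF THEOREM 1.1.** Let $w_i=\exp\big(tf_i-\pi(f_i^2)g_\lambda(t)\big)$. Define bounded functions by $u_{n+1}=1$ and $u_i=w_iPu_{i+1}$ for $i=n,\dots,1$. By the Markov property, $\pi(u_1)=\mathbb E\prod_{i=1}^nw_i(X_i)$, so (1.3) is the assertion $\pi(u_1)\le1$. Lemmas 3.1 and 2.1(i) give

$$Q_\lambda(u_i)\le\pi(u_i^2/w_i)=\langle u_i,Pu_{i+1}\rangle_\pi\le\tfrac12Q_\lambda(u_i)+\tfrac12Q_\lambda(u_{i+1}).$$

Hence $\pi(u_1)^2\le Q_\lambda(u_1)\le\dots\le Q_\lambda(u_{n+1})=1$, which proves (1.3).

The tail bound follows by the usual Chernoff argument. If $\sigma=0$, the sum vanishes almost surely, so assume $\sigma>0$ and take

$$t=\frac{\epsilon}{A_1\sigma^2+A_2c\epsilon}.$$

Then $A_2ct<1$, so $t$ is admissible and $ct<3$. Because $j!\ge2\cdot3^{j-2}$ for $j\ge2$, the first term of (1.2) is at most $t^2/[2(1-ct/3)]$. Since $A_2\ge1/3$, and $A_2=1/(1-\lambda)$ whenever the second term is present,

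$$\sigma^2g_\lambda(t)\le\left(\frac12+\frac{\lambda}{1-\lambda}\right)\frac{\sigma^2t^2}{1-A_2ct}=\frac{A_1\sigma^2t^2}{2(1-A_2ct)}=\frac{t\epsilon}2.$$

By Markov's inequality and (1.3), the probability in (1.4) is at most $e^{-nt\epsilon+n\sigma^2g_\lambda(t)}\le e^{-nt\epsilon/2}$, as claimed. $\square$

**PROOF OF THEOREM 1.2.** Let $w=\exp\big(tf-\sigma^2g_\lambda(t)\big)$. Define bounded functions by $u_0=1$ and $u_i=wPu_{i-1}$ for $i\ge1$, so that $u_1=w$. Now (1.3) is the assertion $\pi(u_n)\le1$. It holds for $n=1$, because Lemma 3.1 gives $\pi(w)^2\le Q_\lambda(w)\le\pi(w)$.

For $n\ge2$, put $U=(u_1^2+\dots+u_{n-1}^2)^{1/2}$. Cauchy–Schwarz in $\mathbb R^{n-1}$, with one vector shifted cyclically, gives

$$u_1(x)u_{n-1}(y)+\sum_{i=2}^{n-1}u_i(x)u_{i-1}(y)\le U(x)U(y).$$

Integrate against $\pi(dx)P(x,dy)$, and apply Lemmas 2.1(ii) and 3.1 to $U$:

$$\begin{aligned}
\langle u_1,Pu_{n-1}\rangle_\pi+\sum_{i=2}^{n-1}\langle u_i,Pu_{i-1}\rangle_\pi
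&\le\langle U,PU\rangle_\pi\le Q_\lambda(U)\\
&\le\pi(U^2/w)=\sum_{i=1}^{n-1}\langle u_i,Pu_{i-1}\rangle_\pi.
\end{aligned}$$

The terms with $i\ge2$ cancel, leaving

$$\pi(u_n)=\langle u_1,Pu_{n-1}\rangle_\pi\le\langle u_1,Pu_0\rangle_\pi=\pi(w)\le1.$$

This proves (1.3). The derivation of (1.4) above used only (1.3), so it applies here unchanged. $\square$

**REMARK 3.1.** The constant in the moment generating function bound cannot be lowered further. Suppose that, for some fixed $\kappa\in(0,1)$, (1.3) held with denominator $1-\lambda-\kappa ct$ for all $0\le t<(1-\lambda)/(\kappa c)$. Take $c=1$. For $\lambda$ close to 1 we can choose $t$ with $\log(1/\lambda)<t<(1-\lambda)/\kappa$.

For $p\in(0,1)$, let $\pi$ be the centered distribution on $\{-p,1\}$ and let $f(x)=x$, so that $\sigma^2=p$. The chain that holds with probability $\lambda$ and is otherwise resampled from $\pi$ has both gaps equal to $1-\lambda$. The path that stays at 1 shows that the left side of (1.3) is at least $\frac{p}{1+p}\lambda^{n-1}e^{nt}$. Letting $n\to\infty$ would give $0<t+\log\lambda\le Cp$ with $C$ independent of $p$, which fails for small $p$.
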